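\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\def\bP{\mathbb{P}}
\def\bA{\mathbb{A}}
\def\bB{\mathbb{B}}
\def\bC{\mathbb{C}}
\def\<{\langle}
\def\>{\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\allowdisplaybreaks

\title[Approximation of the Cartan barycenter]
{The sharp threshold for approximating the Cartan barycenter by two-variable operator means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how well the Cartan barycenter of $n\ge3$ positive definite
$m\times m$ matrices of Thompson diameter at most $D$ can be approximated, in
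the Thompson metric, by compositions of Kubo-Ando connections. For
$\delta>\frac12-\frac1n$, a continued fraction whose depth is independent of
$m$ and $D$ has error at most $\delta D$. For $\delta<\frac12-\frac1n$, the
necessary depth is $\min\{D,\log m\}$, up to a logarithmic factor. For a fixed
composition of weighted geometric means the best possible $\delta$ lies between
$1-2/\sqrt{2n}$ and $1-1/\sqrt{2n}$. As a consequence, when $n$ is large the
Ando-Li-Mathias and Bini-Meini-Poloni means can differ from the Cartan
barycenter by almost the whole diameter of the data.
\end{abstract}

\maketitle

\noindent\textit{2020 Mathematics Subject Classification}. 47A64, 15B48, 15B52, 41A46

\noindent\textit{Key words and phrases.} Positive definite matrix, Cartan
barycenter, geometric mean flow, operator connection, Thompson metric, random flag

\section{Introduction and main theorems}

Let $\bP_m$ denote the cone of complex positive definite matrices of size $m$.
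It carries the Riemannian distance $\|\log A^{-1/2}BA^{-1/2}\|_2$ and the
\emph{Thompson metric}
$$
d_T(A,B):=\|\log A^{-1/2}BA^{-1/2}\|=\min\{r\ge0:e^{-r}A\le B\le e^rA\},
$$
where $\|\cdot\|$ is the operator norm. Thus an estimate in $d_T$ is a
two-sided operator inequality. The weighted geometric means
$A\#_tB:=A^{1/2}(A^{-1/2}BA^{-1/2})^tA^{1/2}$, $0\le t\le1$, form a geodesic
for both distances. For $\bA=(A_1,\dots,A_n)\in\bP_m^n$ put
$\Delta(\bA):=\max_{i,j}d_T(A_i,A_j)$. The \emph{Cartan barycenter} $G(\bA)$,
also called the Karcher mean, minimizes the sum of the squared Riemannian
distances to the $A_i$. It is the unique solution $X\in\bP_m$ of the
\emph{Karcher equation}
\begin{equation}\label{Karcher}
\sum_{i=1}^n\log X^{-1/2}A_iX^{-1/2}=0;
\end{equation}
see \cite{Mo,BH}. For $n=2$ it is $A_1\#_{1/2}A_2$.

For $n\ge3$, the order theory of $G$ was developed by approximating it with
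means of two variables. Sturm \cite{St} and Holbrook \cite{Ho} obtained $G$ as
a limit of iterated geometric means, and Lawson and Lim \cite{LL} derived the
monotonicity of $G$ from Sturm's theorem. Lim and P\'alfia used instead
iterations of arithmetic and geometric means \cite{LP}, and later extended the
theorems of Sturm and Holbrook to operators with the Thompson metric
\cite{LP2}. Poloni \cite{Po} studied compositions of geometric means in general
and found group-theoretic obstructions to proving their permutation invariance.

Hiai and Lim \cite{HL} examined $G$ along the \emph{geometric mean flow}
$t\mapsto(X\#_tA_1,\dots,X\#_tA_n)$, in the wider setting of probability
measures. For $X=I$ this flow is $(e^{tH_1},\dots,e^{tH_n})$ with
$H_i=\log A_i$, and its diameter is of order $t$. Their Lie-Trotter formula
implies that a single composition of $n-1$ geometric means follows the
barycentric trajectory with error $o(t)$ as $t\to0$. This suggests asking
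whether a finite composition can follow the whole trajectory, with an error
that is a small fraction of the diameter. In the Riemannian distance, Sturm's
$k$th inductive mean has root mean square error at most $k^{-1/2}$ times the
diameter, in every dimension. We show that in the operator order the answer is
negative, and we find the exact fraction that can be reached.

Recall from Kubo and Ando \cite{KA} that a (nonzero) \emph{connection} is an
operation $A\,\sigma B=A^{1/2}f(A^{-1/2}BA^{-1/2})A^{1/2}$ with $f$ positive
and operator monotone on $(0,\infty)$. Connections include all two-variable
operator means, positive linear combinations, and the parallel sum
$A:B=(A^{-1}+B^{-1})^{-1}$.

\begin{definition}
A \emph{formula of depth $0$} is one of the variables $A_1,\dots,A_n$. A
\emph{formula of depth at most $N$} is an expression $M_1\,\sigma M_2$, where
$\sigma$ is any connection and $M_1,M_2$ are formulas of depth at most $N-1$. A
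formula is \emph{geometric} if all its connections are of the form $\#_t$ with
$0\le t\le1$. For $D>0$, the \emph{relative error} of a formula $M$ is
$$
E(M;m,D):=\frac1D\sup\bigl\{d_T(M(\bA),G(\bA)):\bA\in\bP_m^n,\ \Delta(\bA)\le D\bigr\}.
$$
We write $N_n(\delta;m,D)$ for the least depth of a formula with
$E(M;m,D)\le\delta$.
\end{definition}

Variables may be repeated freely, and the formula realizing $N_n(\delta;m,D)$
may depend on $m$ and $D$. Our main result is as follows.

\begin{theorem}\label{T:main}
Let $n\ge3$ and $0<\delta<1$, and put $L:=\min\{D,\log m\}$.
\begin{itemize}
\item[(i)] If $\delta>\frac12-\frac1n$, then $N_n(\delta;m,D)$ is bounded
independently of $m$ and $D$.
\item[(ii)] If $\delta<\frac12-\frac1n$, then there are $c,C,L_0>0$, depending
only on $n$ and $\delta$, such that
$$
\frac{cL}{\log L}\le N_n(\delta;m,D)\le CL\qquad\text{whenever }L\ge L_0.
$$
\end{itemize}
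\end{theorem}

In particular, no formula $M$ satisfies
$d_T(M(\bA),G(\bA))\le\delta\Delta(\bA)+\mathrm{const}$ in all dimensions with
$\delta<\frac12-\frac1n$. This threshold is also the largest error of the
midrange as an estimate of the average of $n$ numbers in $[0,1]$. So in the
worst case, formulas of bounded depth do exactly as well for matrices as
$\sqrt{\max_ia_i\cdot\min_ia_i}$ does for scalars. The upper bound $O(D)$ is
given by the power mean iteration of \cite{LP}. Hence that iteration has optimal
depth, up to a factor $\log D$, among all dimension-free schemes built from
connections. We know of no earlier lower bound for such schemes.

For geometric formulas the obstruction is stronger.

\begin{theorem}\label{T:geom}
For $n\ge3$,
$$
1-\frac2{\sqrt{2n}}\le\inf_{M\ \mathrm{geometric}}\ \sup_{m,D}E(M;m,D)
\le1-\frac1{\sqrt{2n}}.
$$
Moreover, if $\delta<1-2/\sqrt{2n}$, then every geometric formula with
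$E(M;m,D)\le\delta$ has depth at least $cL/\log L$ for $L\ge L_0$, where
$c,L_0>0$ depend only on $n$ and $\delta$.
\end{theorem}

The theorem applies to the inductive means along any sequence of indices. It
also has a consequence for the means of Ando, Li and Mathias \cite{ALM} and of
Bini, Meini and Poloni \cite{BMP}, which share with $G$ all ten axioms of
\cite{ALM}.

\begin{corollary}\label{C:ALM}
Let $M_n$ be either of these two means in $n\ge3$ variables. Then
$$
\sup\biggl\{\frac{d_T(M_n(\bA),G(\bA))}{\Delta(\bA)}:
m\ge1,\ \bA\in\bP_m^n,\ \Delta(\bA)>0\biggr\}\ge1-\frac2{\sqrt{2n}}.
$$
\end{corollary}

The lower bounds rest on two facts. In Section 2 we show that the quadratic
form of a formula at a given vector is nearly unchanged when the data are
compressed to a suitable subspace of bounded dimension. In Section 3 we
construct geometric mean flows for which every such compression has a very
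large barycenter. Section 4 contains the approximating formulas, and the proofs
are completed in Section 5.

\section{Localization of formulas}

We first collect some standard facts. Formulas and $G$ are monotone (for $G$
see \cite{LL}) and commute with direct sums and with congruences
$A\mapsto S^*AS$, $S$ invertible. In particular they are positively
homogeneous, they make sense on any finite-dimensional Hilbert space, and
$E(M;m,D)$ is nondecreasing in $m$. Monotonicity and the identity
$G(a_1A_1,\dots,a_nA_n)=(a_1\cdots a_n)^{1/n}G(\bA)$, together with their
analogues for $\#_t$, give
\begin{align}
d_T(G(\bA),G(\bB))&\le\frac1n\sum_{i=1}^nd_T(A_i,B_i),\label{contract}\\
d_T(A\#_tB,A'\#_tB')&\le(1-t)d_T(A,A')+t\,d_T(B,B').\label{convex}
\end{align}

By \cite{KA}, each connection has a representation
\begin{equation}\label{KA}
A\,\sigma B=aA+bB+\int_{(0,\infty)}(\lambda A):B\,d\nu(\lambda)
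\end{equation}
with $a,b\ge0$ and a positive measure $\nu$, and
$(A,B)\mapsto(A^{-1}\sigma B^{-1})^{-1}$ is again a connection. Write
$\bA^{-1}:=(A_1^{-1},\dots,A_n^{-1})$. The \emph{adjoint}
$M^*(\bA):=M(\bA^{-1})^{-1}$ of a formula is therefore a formula of the same
depth. Since $G(\bA^{-1})=G(\bA)^{-1}$,
\begin{equation}\label{adjoint}
E(M^*;m,D)=E(M;m,D).
\end{equation}
We also use the variational expression of the parallel sum \cite{AD},
\begin{equation}\label{AD}
\<\xi,(A:B)\xi\>=\min_{\omega+\zeta=\xi}\bigl(\<\omega,A\omega\>+\<\zeta,B\zeta\>\bigr).
\end{equation}

For a subspace $W\subset\bC^m$ let $\bA_W$ be the tuple of compressions of
the $A_i$ to $W$, regarded as positive definite operators on $W$.

\begin{lemma}\label{L:local}
Let $M$ be a formula of depth at most $N$, let $\varepsilon\ge1$, and assume
that $I\le A_i\le e^DI$ for all $i$. Every vector $\xi$ lies in a subspace $W_0$
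with $\dim W_0\le(4D/\varepsilon+4)^N$ such that
$$
\<\xi,M(\bA_W)\xi\>\le e^{N\varepsilon}\<\xi,M(\bA)\xi\>
\qquad\text{for all subspaces }W\supset W_0.
$$
\end{lemma}

\begin{proof}
We use induction on $N$. For $N=0$ take $W_0=\bC\xi$. Let $M=M_1\,\sigma M_2$,
$A:=M_1(\bA)$ and $B:=M_2(\bA)$. With $c_j:=M_j(1,\dots,1)$ we have
$c_jI\le M_j(\bA)\le c_je^DI$. Hence
$$
\lambda_0A\le B\le\lambda_0e^{2D}A,\qquad\lambda_0:=e^{-D}c_2/c_1.
$$
For the integers $0\le j\le2D/\varepsilon$ put
$\lambda_j:=\lambda_0e^{j\varepsilon}$, and let $\xi=\omega_j+\zeta_j$ attain
the minimum in \eqref{AD} for $(\lambda_jA):B$. Apply the induction hypothesis
to $M_1$ at $\xi$ and at each $\omega_j$, and to $M_2$ at $\xi$ and at each
$\zeta_j$. This produces at most $4D/\varepsilon+4$ subspaces. Their sum $W_0$
satisfies the dimension bound.

Let $W\supset W_0$, $A':=M_1(\bA_W)$ and $B':=M_2(\bA_W)$. Put
$\varphi(\lambda):=\<\xi,((\lambda A):B)\xi\>$ and define $\psi(\lambda)$ in
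the same way from $A',B'$. By \eqref{AD} on $W$, the number
$e^{-(N-1)\varepsilon}\psi(\lambda)$ is at most each of
$$
\lambda\<\xi,A\xi\>,\qquad\<\xi,B\xi\>,\qquad
\lambda\<\omega_j,A\omega_j\>+\<\zeta_j,B\zeta_j\>.
$$
If $\lambda\le\lambda_0$, then $(\lambda A):B\ge\lambda A/2$, so the first is
at most $2\varphi(\lambda)$. If $\lambda\ge\lambda_0e^{2D}$, then
$(\lambda A):B\ge B/2$, so the second is at most $2\varphi(\lambda)$.
Otherwise $\lambda_j\le\lambda\le e^\varepsilon\lambda_j$ for some $j$, and the
third is at most $e^\varepsilon\varphi(\lambda_j)\le e^\varepsilon\varphi(\lambda)$.
As $2\le e^\varepsilon$, we get $\psi\le e^{N\varepsilon}\varphi$ on
$(0,\infty)$. Also $\<\xi,A'\xi\>\le e^{N\varepsilon}\<\xi,A\xi\>$, and likewise
for $B'$. The assertion now follows from \eqref{KA}.
\end{proof}

\section{Cartan barycenters of compressed geometric mean flows}

Fix integers $n\ge3$ and $\ell\ge2$, and define $\theta\in(0,1/3)$ by
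\begin{equation}\label{theta}
2^{n\ell}\,3^{4\ell+2}\,\theta^2=\tfrac12.
\end{equation}
Let $\Pi_1,\dots,\Pi_\ell$ be the coordinate projections of
$\bC^{\ell p}=\bC^p\oplus\dots\oplus\bC^p$. Given unitaries $U_1,\dots,U_n$, put
$$
Q_{i,r}:=U_i^*(\Pi_1+\dots+\Pi_r)U_i,\qquad 0\le r\le\ell.
$$
For a subspace $W$, let $\rho_{i,r}(W)$ be the largest dimension of a subspace
of $W$ on which $\|Q_{i,r}\xi\|\le\theta\|\xi\|$. This number is nonincreasing
in $r$, and $\rho_{i,\ell}(W)=0$.

The next lemma is a metric form of the familiar dimension count for subspaces
meeting flags in general position (cf.\ \cite{Sc}). We prove it by the usual
net argument (cf.\ \cite{Ve}). What matters is that $\theta$ does not depend on
$k$.

\begin{lemma}\label{L:flags}
Fix $k$ and let $U_1,\dots,U_n$ be independent and Haar distributed. With
probability tending to $1$ as $p\to\infty$,
\begin{equation}\label{count}
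\sum_{i=1}^n\sum_{r=1}^\ell\rho_{i,r}(W)\le(\ell+1)\dim W
\qquad\text{whenever }\dim W\le k.
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $W$ violates \eqref{count} and $d:=\dim W\le k$. For $1\le j\le d$
let $r_{ij}$ be the number of $r\in\{1,\dots,\ell\}$ with $\rho_{i,r}(W)\ge j$.
Then
\begin{equation}\label{excess}
\sum_{i,j}r_{ij}>(\ell+1)d.
\end{equation}
Since $\rho_{i,r_{ij}}(W)\ge j$, for each $i$ we can choose successively
orthonormal vectors $\xi_{i1},\dots,\xi_{id}\in W$ with
$\|Q_{i,r_{ij}}\xi_{ij}\|\le\theta$. Write $\xi_{ij}=TV_ie_j$, where
$T:\bC^d\to\bC^{\ell p}$ is an isometry onto $W$ and the $V_i$ are $d\times d$
unitaries.

A subset of the unit ball of a real normed space of dimension $s$ contains a
$\theta$-net with at most $(3/\theta)^s$ points. Fix such nets, in the operator
norm, for the isometries and for the unitaries. Replacing $T$ and the $V_i$ by
nearby net points, we obtain
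\begin{equation}\label{event}
\|Q_{i,r_{ij}}TV_ie_j\|\le3\theta\qquad\text{for all }i,j.
\end{equation}
There are at most $(3/\theta)^{2\ell pd+2nd^2}(\ell+1)^{nd}$ choices of the net
points and the $r_{ij}$.

We bound the probability of \eqref{event} for a fixed choice satisfying
\eqref{excess}. For a uniform unit vector in $\bC^s$, the squared length of its
projection onto a subspace of dimension $a$, $1\le a<s$, is distributed as the
$a$th smallest of $s-1$ independent uniform points of $[0,1]$. So the length is
at most $3\theta$ with probability at most $2^s(3\theta)^{2a}$. This bound also
holds for $a=0$ and $a=s$.

Given $U_iTV_ie_1,\dots,U_iTV_ie_{j-1}$, the vector $U_iTV_ie_j$ is uniform on
the unit sphere of their orthogonal complement. That complement meets the range
of $\Pi_1+\dots+\Pi_r$ in dimension at least $rp-k$. The conditional
probability of the $(i,j)$ inequality in \eqref{event} is therefore at most
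$2^{\ell p}(3\theta)^{2(r_{ij}p-k)}$. By \eqref{excess}, the probability of
\eqref{event} is at most $2^{n\ell pd}(3\theta)^{2(\ell+1)pd-2knd}$.

Summing over all choices, we see that \eqref{count} fails with probability at
most
$$
C\sum_{d=1}^k\bigl(2^{n\ell}\,3^{4\ell+2}\,\theta^2\bigr)^{pd}
=C\sum_{d=1}^k2^{-pd},
$$
where $C$ does not depend on $p$.
\end{proof}

The link between weighted flags at infinity, stability inequalities and
barycenters is studied in \cite{KLM}. Here the subspace will depend on the time
of the flow, so we need an estimate at finite time that is uniform in the
subspace. We derive it directly from the Karcher equation.

\begin{proposition}\label{P:flow}
There is a constant $K=K(n,\ell)$ with the following property. For each $k\ge2$
there are Hermitian matrices $H_1,\dots,H_n$ of some size $\ell p$, each having
the eigenvalues $(r-\frac12)/\ell$, $1\le r\le\ell$, with multiplicity $p$, such
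that
\begin{equation}\label{large}
G(\bA_W)\ge\exp\biggl(\Bigl(1-\frac1n-\frac4\ell\Bigr)t-K\log k\biggr)I
\end{equation}
for all $t>0$ and all $W$ with $1\le\dim W\le k$, both for $A_i=e^{tH_i}$ and
for $A_i=e^{t(I-H_i)}$.
\end{proposition}

\begin{proof}
By Lemma \ref{L:flags} we can choose $p$ and the $U_i$ so that \eqref{count}
holds both for $\Pi_1,\dots,\Pi_\ell$ and for the reversed list
$\Pi_\ell,\dots,\Pi_1$. Set
$$
H_i:=\sum_{r=1}^\ell\Bigl(1-\frac{r-1/2}\ell\Bigr)U_i^*\Pi_rU_i.
$$
Reversing the list replaces $H_i$ by $I-H_i$, so it suffices to treat
$A_i=e^{tH_i}$. Note that
\begin{equation}\label{AQ}
A_i\ge e^{(1-r/\ell)t}Q_{i,r}.
\end{equation}
Let $Z:=G(\bA_W)$ and $C_i:=Z^{-1/2}(A_i)_WZ^{-1/2}$. Then $I\le Z\le e^tI$,
$\log C_i\ge-tI$, and $\sum_i\log C_i=0$. Put $\eta:=1/\ell$ and
$c:=\log(4/(\eta\theta^2))$.

We first find a place where the eigenvalue count of $Z$ grows slowly. Let
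$e^{u_0}$ be the least eigenvalue of $Z$, and let $P(u)$ be the spectral
projection of $Z$ for $(0,e^u]$. Let $j\ge0$ be the least integer such that
$$
\rank P(u_0+(j+1)c)\le(1+\eta)\rank P(u_0+jc).
$$
Then $(1+\eta)^j\le k$, so $j\le2\ell\log k$. Put $u:=u_0+jc$, $P:=P(u)$,
$P':=P(u+c)$ and $d:=\rank P$, and let $W'\subset W$ be the range of $P'$. With
$K:=(2\ell+2)c$ we have
\begin{equation}\label{slow}
\dim W'\le(1+\eta)d,\qquad0\le u+c\le u_0+K\log k.
\end{equation}

For $1\le r\le\ell$ put $v_r:=(1-r\eta)t-u-c$, and let $S_{i,r}$ be the
spectral projection of $\log C_i$ for $(-\infty,v_r]$. We claim that
\begin{equation}\label{trace}
\tr PS_{i,r}\le\rho_{i,r}(W')+\eta d.
\end{equation}
Write $S=S_{i,r}$, and let $F$ be the span of the eigenvectors of $SPS$ with
eigenvalue greater than $\eta$. Since $0\le SPS\le I$ and $\rank SPS\le d$, we
have $\tr PS\le\dim F+\eta d$. A unit vector $\omega\in F$ satisfies
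$S\omega=\omega$ and $\|P\omega\|^2>\eta$. So $\zeta:=Z^{-1/2}\omega$ satisfies
$$
\|P'\zeta\|^2\ge\|P\zeta\|^2\ge\eta e^{-u},\qquad\|\zeta-P'\zeta\|^2\le e^{-u-c}.
$$
Furthermore $\<\zeta,A_i\zeta\>=\<\omega,C_i\omega\>\le e^{v_r}$, and
\eqref{AQ} gives $\|Q_{i,r}\zeta\|^2\le e^{-u-c}$. Consequently
$$
\|Q_{i,r}P'\zeta\|^2\le4e^{-u-c}=\theta^2\eta e^{-u}\le\theta^2\|P'\zeta\|^2.
$$
Thus $P'Z^{-1/2}$ maps $F$ injectively onto a subspace of $W'$ on which
$Q_{i,r}$ has norm at most $\theta$. This proves \eqref{trace}.

Since $v_\ell\le0$, every real $x\ge-t$ satisfies
$$
x\ge v_1-\eta t\sum_{r=1}^{\ell-1}\mathbf1_{\{x\le v_r\}}-t\,\mathbf1_{\{x\le v_\ell\}}.
$$
Apply this to $\log C_i$, take the trace against $P$, and sum over $i$. Using
\eqref{trace}, \eqref{count} for $W'$, \eqref{slow} and $\rho_{i,\ell}(W')=0$,
we obtain
\begin{align*}
0=\sum_{i=1}^n\tr P\log C_i
&\ge ndv_1-\eta t\bigl((\ell+1)(1+\eta)d+n(\ell-1)\eta d\bigr)-nt\eta d\\
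&\ge nd\Bigl(v_1-\frac{(1+\eta)^2}n\,t-2\eta t\Bigr).
\end{align*}
As $n\ge3$, we have $(1+\eta)^2/n\le1/n+\eta$. Hence $u+c\ge(1-1/n-4\eta)t$,
and \eqref{large} follows from \eqref{slow}.
\end{proof}

\section{Approximating formulas}

Throughout this section $\Delta(\bA)\le D$ and $h:=1+\lceil\log_2n\rceil$. In
the proofs of Propositions \ref{P:fraction} and \ref{P:iterate} we assume, by
congruence invariance, that $G(\bA)=I$. Then
\begin{equation}\label{normal}
\sum_{i=1}^n\log A_i=0,\qquad\|\log A_i\|\le\Bigl(1-\frac1n\Bigr)D.
\end{equation}
The bound follows by summing $-DI\le\log A_i-\log A_j\le DI$ over $j\ne i$.

The threshold is reached using only sums, parallel sums and scalar multiples.

\begin{proposition}\label{P:fraction}
Let $q\ge1$ be an integer and $\tau_s:=\frac12-\frac s{2q}$. Define $X_0:=0$
and, for $1\le s\le2q$,
$$
X_s:=\begin{cases}
\Bigl(\sum_{i=1}^n\bigl(e^{\tau_sD}A_i+X_{s-1}\bigr)^{-1}\Bigr)^{-1},&s\text{ odd},\\[2mm]
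\sum_{i=1}^n\bigl(e^{\tau_sD}A_i^{-1}+X_{s-1}^{-1}\bigr)^{-1},&s\text{ even}.
\end{cases}
$$
Then $X_{2q}$ is a formula of depth at most $2qh$, and
$$
d_T(X_{2q},G(\bA))\le\Bigl(\frac12-\frac1n+\frac1{2q}\Bigr)D+q\log(12nq).
$$
\end{proposition}

\begin{proof}
The depth bound is clear. Put $\eta:=1/(2q)$ and
$\lambda:=\frac12-\frac1n+\eta\le1$. We claim that if $2\le s\le2q$, $C\ge1$
and $0\le Y\le Ce^{\lambda D}I$, then
\begin{equation}\label{step}
\sum_{i=1}^n\Bigl(e^{\tau_sD}A_i^{-1}
+\sum_{j=1}^n\bigl(e^{\tau_{s-1}D}A_j+Y\bigr)^{-1}\Bigr)^{-1}
\le12nq\,Ce^{\lambda D}I.
\end{equation}
Fix $i$, and put $B_i:=e^{-(\tau_s+\lambda)D}A_i$ and
$B_j:=e^{(\tau_{s-1}-\lambda)D}A_j$ for $j\ne i$. By \eqref{normal},
$\log B_j\ge-3DI$ for all $j$, and
$$
\sum_{j=1}^n\log B_j=\bigl((n-2)\tau_{s-1}+\eta-n\lambda\bigr)DI\le-\eta DI.
$$
Let $R_j$ be the spectral projection of $B_j$ for $(0,1]$. Then
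$\log B_j\ge-3DR_j$, and so $\sum_jR_j\ge(\eta/3)I$. The matrix inverted in the
$i$th term of \eqref{step} is at least
$$
e^{-\lambda D}\sum_{j=1}^n(B_j+CI)^{-1}\ge\frac{e^{-\lambda D}}{2C}\sum_{j=1}^nR_j
\ge\frac{e^{-\lambda D}}{12qC}\,I.
$$
This proves \eqref{step}.

For even $s$, the left side of \eqref{step} with $Y=X_{s-2}$ is $X_s$. Hence
$X_{2q}\le(12nq)^qe^{\lambda D}I$. The tuple $\bA^{-1}$ also satisfies
\eqref{normal}. For odd $s\ge3$, the left side of \eqref{step} with $\bA^{-1}$
in place of $\bA$ and $Y=X_{s-2}^{-1}$ is $X_s^{-1}$. Since
$X_1^{-1}=e^{-\tau_1D}\sum_iA_i^{-1}\le ne^{\lambda D}I$ by \eqref{normal}, we
get $X_{2q-1}^{-1}\le n(12nq)^{q-1}e^{\lambda D}I$. Finally $\tau_{2q}=-\frac12$,
so
$$
X_{2q}^{-1}\le e^{-D/2}A_1^{-1}+X_{2q-1}^{-1}\le(12nq)^qe^{\lambda D}I.\qedhere
$$
\end{proof}

Below the threshold we use two iterations, each of which applies a geometric
mean flow and then averages. The first is the power mean iteration of
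\cite{LP}. For the second, define the geometric formula $\Gamma$ by
$\Gamma(A_1):=A_1$ and
$$
\Gamma(A_1,\dots,A_n):=\Gamma(A_1,\dots,A_a)\,\#_{(n-a)/n}\,\Gamma(A_{a+1},\dots,A_n),
\quad a:=\lceil n/2\rceil.
$$
Its depth is $\lceil\log_2n\rceil$. The proof of part (b) below adapts the trace
moment method of Ahlswede and Winter \cite{AW}.

\begin{proposition}\label{P:iterate}
{\rm(a)} Let $0<t\le1$, $X_0:=\frac1n\sum_iA_i$ and
$X_k:=\frac1n\sum_iX_{k-1}\#_tA_i$. Then $X_k$ has depth at most $(k+1)h$, and
$$
d_T(X_k,G(\bA))\le(1-t)^kD+tD^2/2.
$$
{\rm(b)} Let $Y_0:=A_1$ and
$Y_k:=\Gamma(Y_{k-1}\#_{1/k}A_1,\dots,Y_{k-1}\#_{1/k}A_n)$. Then for $k\ge1$ the
formula $Y_k$ has depth at most $kh$, and for $\bA\in\bP_m^n$,
$$
d_T(Y_k,G(\bA))\le D\sqrt{\frac{2\log m}k}.
$$
\end{proposition}

\begin{proof}
For real $\gamma$ and $|x|\le D$ we have
$1+\gamma x\le e^{\gamma x}\le\cosh\gamma D+(x/D)\sinh\gamma D$. So
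\eqref{normal} gives
\begin{equation}\label{cosh}
I\le\frac1n\sum_{i=1}^nA_i^\gamma\le e^{\gamma^2D^2/2}I.
\end{equation}

(a) We have $I\le X_0\le e^DI$. If $I\le X_{k-1}\le e^\kappa I$, then the
monotonicity of $\#_t$ and \eqref{cosh} give
$I\le X_k\le e^{(1-t)\kappa+t^2D^2/2}I$. The bound follows by induction.

(b) By \cite{AH}, $X\#_tA$ is log-majorized by $\exp((1-t)\log X+t\log A)$.
Thus for every real $r$,
$$
\tr(X\#_tA)^r\le\tr\exp\bigl(r(1-t)\log X+rt\log A\bigr)\le(1-t)\tr X^r+t\tr A^r.
$$
It follows that $\tr\Gamma(\bB)^r\le\frac1n\sum_i\tr B_i^r$. Together with the
Golden-Thompson inequality and \eqref{cosh}, this yields
$$
\tr Y_k^{\gamma k}
\le\frac1n\sum_{i=1}^n\tr\exp\bigl(\gamma(k-1)\log Y_{k-1}+\gamma\log A_i\bigr)
\le e^{\gamma^2D^2/2}\tr Y_{k-1}^{\gamma(k-1)}.
$$
Hence $\tr Y_k^{\gamma k}\le me^{k\gamma^2D^2/2}$ for all real $\gamma$. Using
both signs, we get $\|\log Y_k\|\le(\log m)/(\gamma k)+\gamma D^2/2$ for all
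$\gamma>0$. It remains to take the infimum over $\gamma$.
\end{proof}

The last estimate uses the fixed point property of the geometric mean flow
\cite[Theorem 3.4]{HL}, which also follows at once from \eqref{Karcher}:
\begin{equation}\label{fixed}
G(Z\#_tA_1,\dots,Z\#_tA_n)=Z\qquad\text{for }Z=G(\bA).
\end{equation}

\begin{proposition}\label{P:cyclic}
Let $0<t<1$, $X_0:=A_1$ and $X_k:=X_{k-1}\#_tA_k$, with the indices of the $A_i$
taken modulo $n$. Then
$$
\limsup_{k\to\infty}\ \sup_{m,D}E(X_k;m,D)\le1-\frac{(1-t)^n}{\sqrt{2n}}.
$$
\end{proposition}

\begin{proof}
Write $Z:=G(\bA)$, $Z_i:=Z\#_tA_i$ and $g(X,Y):=1-d_T(X,Y)/D$. By
\eqref{contract} and \eqref{convex}, $g\ge0$ on all pairs of matrices taken
from the $A_i$, $Z$, $Z_i$ and $X_k$. Let $g_k\in[0,1]$ be the infimum of
$g(X_k,Z)$ over all $m$, $D$ and $\bA$. From \eqref{fixed} and \eqref{contract},
$$
g(X_k,Z)\ge\frac1n\sum_{i=1}^ng(X_k,Z_i).
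$$
By \eqref{convex}, each term on the right is at least $(1-t)g_k$. If $A_i$ is
used at step $k-j$, then \eqref{convex} also gives
$$
g(X_k,Z_i)\ge(1-t)^jg(X_{k-j},Z_i)\ge(1-t)^j\bigl(t+(1-t)g_{k-j-1}\bigr).
$$
Use this for $0\le j<J:=\lceil\sqrt{2n}\,\rceil\le n$, and use the first bound
for the other $n-J$ indices. For $g_*:=\liminf_kg_k$ we obtain
$$
ng_*\ge Jt(1-t)^n+\sum_{j=0}^{J-1}\bigl(1-(j+1)t\bigr)g_*+(n-J)(1-t)g_*.
$$
This says that $g_*\bigl(n/J+(J-1)/2\bigr)\ge(1-t)^n$. Since
$n/J+(J-1)/2\le\sqrt{2n}$, the result follows.
\end{proof}

\section{Proofs of Theorems \ref{T:main} and \ref{T:geom}}

Both lower bounds are contained in the following statement.

\begin{theorem}\label{T:lower}
For $n\ge3$ and $\ell\ge2$ there is a constant $C=C(n,\ell)$ such that, if
$N\ge2$ and $\min\{D,\log m\}\ge CN\log N$, then every formula $M$ of depth at
most $N$ satisfies
$$
E(M;m,D)\ge\frac12-\frac1n-\frac6\ell.
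$$
If $M$ is geometric, then also
$E(M;m,D)\ge1-\frac2{\sqrt{2n}}-\frac{2\sqrt{2n}+2}\ell$.
\end{theorem}

\begin{proof}
Put $\varepsilon:=D/(\ell N)$ and $k:=(4\ell N+4)^N$, and let $K$ be as in
Proposition \ref{P:flow}. For $C$ large enough, the hypothesis implies
$$
\varepsilon\ge1,\qquad k\le m,\qquad K\log k\le D/\ell.
$$
Let $\delta:=E(M;m,D)$. Consider a tuple $\bB$, of any size, with
$I\le B_i\le e^DI$. For a unit vector $\xi$, Lemma \ref{L:local} provides
$W\ni\xi$ with $\dim W\le k\le m$ and
$$
e^{D/\ell}\<\xi,M(\bB)\xi\>\ge\<\xi,M(\bB_W)\xi\>\ge e^{-\delta D}\<\xi,G(\bB_W)\xi\>.
$$
Therefore, if $G(\bB_W)\ge e^{\beta D}I$ for all $W$ with $1\le\dim W\le k$, then
\begin{equation}\label{transfer}
M(\bB)\ge e^{(\beta-\delta-1/\ell)D}I.
\end{equation}
By \eqref{adjoint}, the same implication holds for $M^*$.

Take the $H_i$ of Proposition \ref{P:flow} and let $A_i:=e^{DH_i}$. Both $\bA$
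and $e^D\bA^{-1}$ satisfy the premise of \eqref{transfer} with
$\beta=1-1/n-5/\ell$. With $\alpha:=1-1/n-6/\ell-\delta$ we get
$$
M(\bA)\ge e^{\alpha D}I,\qquad
e^DM(\bA)^{-1}=M^*(e^D\bA^{-1})\ge e^{\alpha D}I.
$$
Hence $\alpha\le1-\alpha$, which is the first assertion.

Now let $M$ be geometric. Put $s:=\sqrt{n/2}$, $f(x):=\max\{sx-s+1,0\}$ and
$B_i:=e^{Df(H_i)}$. Then $I\le B_i\le e^DI$ and $B_i\ge e^{(1-s)D}e^{sDH_i}$.
By the monotonicity of $G$ and \eqref{large} with $t=sD$, the premise of
\eqref{transfer} holds with $\beta=1-s/n-(4s+1)/\ell$.

On the other hand, the $B_i$ have a common determinant, and $\#_t$ preserves
this value. So $\det M(\bB)=\det B_1$. Since $f$ is convex,
$$
\frac1{\ell p}\log\det M(\bB)=\frac D\ell\sum_{r=1}^\ell f\Bigl(\frac{r-1/2}\ell\Bigr)
\le D\int_0^1f(x)\,dx=\frac D{2s}.
$$
Comparison with \eqref{transfer} gives
$\delta\ge1-\frac sn-\frac1{2s}-\frac{4s+2}\ell$, which is the second assertion.
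\end{proof}

\begin{proof}[Proof of Theorem \ref{T:main}]
Apply Proposition \ref{P:iterate}(a) with $t=\min\{1,\delta/D\}$ and
$k=\lceil t^{-1}\log(2/\delta)\rceil$, and part (b) with
$k=1+\lceil2\delta^{-2}\log m\rceil$. For every $\delta\in(0,1)$ this gives
\begin{equation}\label{upper}
N_n(\delta;m,D)\le C'(1+L),\qquad C'=C'(n,\delta).
\end{equation}

(i) Choose $q$ with $\frac12-\frac1n+\frac1{2q}<\delta$. By Proposition
\ref{P:fraction}, depth $2qh$ suffices once $D$ exceeds some $D_0(n,\delta)$.
For $D\le D_0$ use \eqref{upper}.

(ii) The upper bound is \eqref{upper}. Choose $\ell$ with
$\delta<\frac12-\frac1n-\frac6\ell$. By Theorem \ref{T:lower},
$N:=\max\{2,N_n(\delta;m,D)\}$ satisfies $CN\log N>L$. For large $L$ this forces
$N_n(\delta;m,D)\ge cL/\log L$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:geom}]
The depth bound follows from Theorem \ref{T:lower} in the same way, and it
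implies the lower bound for the infimum. The upper bound follows by letting
$t\to0$ in Proposition \ref{P:cyclic}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C:ALM}]
Call a map $M$, defined in all dimensions, \emph{approximable} if for each
$\varepsilon>0$ some geometric formula $M'$ satisfies
$d_T(M(\bA),M'(\bA))\le\varepsilon\Delta(\bA)$ for all $\bA$. By Theorem
\ref{T:geom} it suffices to show that $M_n$ is approximable. By \eqref{convex},
geometric formulas are $1$-Lipschitz with respect to $\max_id_T(A_i,B_i)$, and
the values of any two of them at $\bA$ are within $\Delta(\bA)$ of each other.
Hence compositions of approximable maps are approximable.

We have $M_2=\#_{1/2}$. For $n\ge3$, $M_n(\bA)$ is the common limit of the
entries under the iteration
$$
A_i\longmapsto M_{n-1}\bigl((A_j)_{j\ne i}\bigr)\,\#_s\,A_i,
$$
where $s=0$ in \cite{ALM} and $s=1/n$ in \cite{BMP}. These means are symmetric,
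monotone and jointly homogeneous, so they satisfy \eqref{contract}. Thus one
step multiplies the diameter by at most $\frac{1-s}{n-1}+s\le\frac23$, and the
entries after $k$ steps are within $(2/3)^k\Delta(\bA)$ of $M_n(\bA)$. By
induction on $n$ these entries are approximable, and therefore so is $M_n$.
\end{proof}

\section{Final remarks and open problems}

(1)\enspace The lower bound extends to network connections that need not be
series-parallel (cf.\ \cite{ADT}). Let $R_1,\dots,R_n$ be positive semidefinite
$k\times k$ matrices with invertible sum, and let $M(\bA)$ be the Schur
complement of $\sum_iR_i\otimes A_i$ onto the first block. Then
\begin{align*}
\<\xi,M(\bA)\xi\>&=\min\Bigl\{\sum_i\<\Xi,(R_i\otimes A_i)\Xi\>:\Xi_1=\xi\Bigr\},\\
\<\xi,M^*(\bA)\xi\>&=\min\Bigl\{\sum_i\<\Theta_i,(I\otimes A_i)\Theta_i\>:
\sum_i(R_i^{1/2}\otimes I)\Theta_i=e_1\otimes\xi\Bigr\},
\end{align*}
where $\Xi,\Theta_i\in(\bC^m)^k$. The components of a minimizer span a subspace
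that contains $\xi$ and has dimension at most $nk$. This replaces Lemma
\ref{L:local} for both $M$ and $M^*$, with no loss factor. The proof of Theorem
\ref{T:lower} then shows that a relative error $\delta<\frac12-\frac1n$
requires $k\ge e^{cL}$ for large $L$. A network that works in every dimension
must therefore have size at least a fixed power of the condition number $e^D$.

(2)\enspace We do not know whether the factor $\log L$ in Theorem
\ref{T:main}(ii) can be removed. It arises only from the discretization of
\eqref{KA}. For formulas built from sums, parallel sums and scalar multiples,
\eqref{AD} gives Lemma \ref{L:local} with dimension $2^N$ and no loss factor,
and the lower bound becomes $cL$. The growth of $N_n(\delta;m,D)$ at the
critical value $\delta=\frac12-\frac1n$ is also open.

(3)\enspace Theorem \ref{T:geom} determines the distance of the best geometric
constant from $1$ only up to a factor $2$. It would be interesting to find its
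exact value, and to find the analogue of the threshold $\frac12-\frac1n$ for
barycenters with unequal weights.

\end{document}
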